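# NONDEGENERATE RATIONAL VARIATIONAL PROBLEMS IN THE PLANE WITH ARBITRARILY MANY SADDLE POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A functional on $\mathbb R^n$ with everywhere nonsingular Hessian has exactly one critical point if its gradient is proper. Byrnes and Lindquist use this consequence of Hadamard's theorem for saddle points as well as for minima. For rational functionals without real poles, properness is automatic when the Hessian is definite. We show that it cannot be omitted for any indefinite signature. For each even $m\ge4$ we construct a rational function $J$ on $\mathbb R^2$, without real poles and with everywhere negative Hessian determinant, such that $J-ax-by$ has exactly $m$ critical points when $a\neq0$ and at least $m-3$ when $a=0$. In particular, the rational real Jacobian conjecture fails for gradient maps already in dimension two. The gradient counterexamples previously known to us need four variables. The construction uses the backward heat flow on polynomials with real zeros.

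**Key words.** Variational problems, saddle points, global inverse function theorems, real Jacobian conjecture, gradient maps, Laguerre's inequality.

**AMS subject classifications.** Primary: 14R15, 26B10. Secondary: 14P05, 26C10, 49K40, 53A05.

## 1. Introduction

Let $J:\mathbb R^n\to\mathbb R$ be smooth and, for $b\in\mathbb R^n$, consider the equation
$$\nabla J(x)=b. \tag{1.1}$$
Its solutions are the critical points of $J_b(x)=J(x)-\langle b,x\rangle$. This is the simplest instance of what Byrnes and Lindquist [4] call a well-connected pair of problems. If the Hessian $D^2J$ is nonsingular everywhere and $\nabla J$ is proper, Hadamard's theorem [9] shows that (1.1) is well-posed, so that each $J_b$ has a single critical point. The argument does not depend on the signature of the Hessian, and in [4, Theorem 3.1] it is applied to saddle points as well as to minima.

Properness is usually the hardest hypothesis to check, and one would like to know when algebraic structure makes it unnecessary. Some structure is certainly needed, as $J=\operatorname{Re}e^z$ shows. On the other hand, one of the precedents cited in [4] for the principle that uniqueness implies existence is the theorem of Białynicki-Birula and Rosenlicht [2]. It says that an injective, everywhere defined rational map of $\mathbb R^n$ to itself is surjective, and it has no properness hypothesis. This suggests the following class.

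**Definition 1.1.** A *rational functional* on $\mathbb R^n$ is a quotient of real polynomials whose denominator has no real zero. It is *nondegenerate* if its Hessian is nonsingular at every point.

We ask whether (1.1) is well-posed for every nondegenerate rational functional.

For general rational maps in place of gradients, this is the rational real Jacobian conjecture studied by Campbell [5]. It is refuted by Pinchuk's polynomial map of the plane [13]; see [3] for recent work on the degrees of such maps. Gradient examples come from Meng's device [11], which replaces a map $f$ of $\mathbb R^n$ by the functional $\langle\lambda,f(x)\rangle$ on $\mathbb R^{2n}$; see [6, Theorem 6]. Applied to Pinchuk's map, it gives a counterexample in four variables, of signature $(2,2)$. Meng and Yang [12] have found a polynomial counterexample in five variables with constant Hessian determinant, and Liu [10] studies the constant determinant problem in Lorentzian signature. We know of no earlier rational counterexample with $n\le3$, nor of one in any dimension whose Hessian has just one negative eigenvalue.

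In the positive direction, a theorem of Efimov (see [1]) shows that a planar gradient map is injective if its Jacobian determinant is negative and bounded away from zero.

In Section 2 we state our main result, which answers the question in the negative for $n=2$. Equation (1.1) can have as many solutions as we please, for every right-hand side simultaneously, while properness fails over only one line. We deduce this from the existence of a smooth model that is rational outside a strip. Section 3 constructs the model. In Section 4 we conclude that well-posedness holds for all nondegenerate rational functionals of a given signature exactly when that signature is definite. We make no claim about polynomial functionals.

## 2. Rational functionals with many saddle points

We write $\mathcal H(g)=g_{xx}g_{yy}-g_{xy}^2$ and $\langle y\rangle=(1+y^2)^{1/2}$. The letters $c$ and $C$ denote positive constants that may change from line to line.

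**Theorem 2.1.** *Let $m\ge4$ be even. There are a real polynomial $R$ and an integer $N$ such that*
$$J(x,y)=\frac{R(x,y)}{(1+x^2)^N(1+y^2)^N}$$
*has the following properties:*

(i) *$\mathcal H(J)<0$ at every point of $\mathbb R^2$;*

(ii) *$\nabla J$ is proper over $\{(a,b)\mid a\ne0\}$, and $J-ax-by$ has exactly $m$ critical points whenever $a\neq0$;*

(iii) *$J-by$ has at least $m-3$ critical points for every $b$.*

The next example provides a formula that we use repeatedly, and it shows where the difficulty lies.

**Example 2.2.** (*Saddle functions from polynomials with real zeros.*) Let $k$ be a real polynomial of degree $m\geq2$ with real zeros $y_1,\dots,y_m$. Laguerre's inequality reads
$$k'^2-kk''=k^2\sum_{i=1}^m(y-y_i)^{-2}\ \ge\ \frac{k'^2}{m}. \tag{2.1}$$
The left member has degree $2m-2$ and vanishes only at multiple zeros of $k$. If the zeros are simple, it is therefore at least $c\langle y\rangle^{2m-2}$.

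Let $\rho(x)>0$ satisfy $\rho'<0$, and put $v=-\rho/\rho'$, so that $\rho\rho''=(1+v')\rho'^2$. For $g=H(y)+\rho(x)k(y)$ we have
$$\mathcal H(g)=\rho''kH''-\rho'^2\big[(1+v')(k'^2-kk'')-v'k'^2\big].$$
By (2.1),
$$\mathcal H(g)\le-\frac{\rho'^2}{m}(k'^2-kk'')\qquad\text{if }\ |v'|\le\frac1m\ \text{ and }\ kH''\le0. \tag{2.2}$$

Take $H=0$, let $k$ have simple zeros, and let $\rho$ be $e^{-x}$ or $(\sqrt{1+x^2}-x)^m$. Then $\mathcal H(g)<0$, and $\nabla g$ maps each line $y=y_i$ onto one of two half-axes. For $m\ge3$ it is not injective. Thus smooth and even algebraic counterexamples are easy to find; compare the non-gradient examples in [8] and [5, Section 2].

A rational function, however, has the same expansion at $x=-\infty$ as at $x=+\infty$. If $\rho$ decays at one end, it must decay at the other. Our task is to join two such ends, with the same $H$ and $k$, without letting $\mathcal H$ vanish in between.

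Let $\mathbb P=\mathbb R\cup\{\infty\}$ and $\mathbb T=\mathbb P\times\mathbb P$. Let $\mathcal A$ be the algebra generated by the constants and
$$\frac1{1+x^2},\quad\frac x{1+x^2},\quad\frac1{1+y^2},\quad\frac y{1+y^2}.$$
Under $x=\tan(\alpha/2)$, $y=\tan(\beta/2)$, it becomes the algebra of trigonometric polynomials. Hence it is dense in every $C^r(\mathbb T)$.

**Lemma 2.3.** *For every even $m\ge4$ there is a function $g=\langle y\rangle^mV$, with $V\in C^\infty(\mathbb T)$, such that:*

(a) *$V$ agrees with some $V_0\in\mathcal A$ for all large $|x|$;*

(b) *$\mathcal H(g)\le-c\langle x\rangle^{-4m-2}\langle y\rangle^{2m-2}$ on $\mathbb R^2$;*

(c) *the function $B(x)=V(x,\infty)$ has exactly $m$ zeros, all simple, and $B(\infty)>0$;*

(d) *if $H(y)=\langle y\rangle^mV(\infty,y)$, then for every $b$ the function $H'-b$ has at most three real zeros, counted with multiplicity.*

The lemma is proved in Section 3.

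*Proof of Theorem 2.1.* By (a), $W=\langle x\rangle^{4m+2}(V-V_0)$ is smooth on $\mathbb T$. Choose $\tilde W\in\mathcal A$ within $\epsilon$ of $W$ in $C^2(\mathbb T)$, and set
$$\tilde V=V_0+\langle x\rangle^{-4m-2}\tilde W\in\mathcal A,\qquad J=\langle y\rangle^m\tilde V.$$
Then $J$ has the stated form. For $i+j\le2$,
$$|\partial_x^i\partial_y^jg|\le C\langle y\rangle^{m-j},\qquad|\partial_x^i\partial_y^j(J-g)|\le C\epsilon\langle x\rangle^{-4m-2}\langle y\rangle^{m-j}.$$
Hence $|\mathcal H(J)-\mathcal H(g)|\le C\epsilon\langle x\rangle^{-4m-2}\langle y\rangle^{2m-2}$, and (i) follows from (b) when $\epsilon$ is small. For small $\epsilon$, property (c) also holds for $\tilde B=\tilde V(\cdot,\infty)$. Denote the zeros of $\tilde B$ by $x_1,\dots,x_m$.

For $|y|\ge1$ write $J=y^mU(x,r)$, where $r=1/y$, the function $U$ is smooth on $\mathbb P\times[-1,1]$, and $U(x,0)=\tilde B(x)$. Then
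$$J_x=y^mU_x,\qquad J_y=y^{m-1}(mU-rU_r). \tag{2.3}$$
Since $\tilde B(\infty)\ne0$ and the zeros of $\tilde B$ are simple, $|\nabla J|\to\infty$ as $|y|\to\infty$, uniformly in $x$. When $y$ stays bounded and $|x|\to\infty$, we have $J_x\to0$, and $J_y\to H'$ together with all $y$-derivatives. It follows that $\nabla J$ is proper over each of the half-planes $a>0$ and $a<0$. Being a local diffeomorphism, it is a finite covering over each of them.

To count the sheets, we solve $\nabla J=(a,0)$ with $|a|$ large. Since $J_x$ is bounded on every strip $|y|\le Y$, all solutions have $|y|$ large. By (2.3) and the implicit function theorem, for large $Y$ the set $\{J_y=0,\ |y|>Y\}$ consists of $2m$ arcs. There is one for each $x_j$ and each sign of $y$, and on it $x$ is a smooth function of $r$ up to $r=0$. Along such an arc,
$$J_x=y^m\big(\tilde B'(x_j)+O(r)\big)$$
is eventually strictly monotone. The signs of $\tilde B'(x_j)$ alternate. So $J_x\to+\infty$ on $m$ arcs and $J_x\to-\infty$ on the other $m$. Both coverings therefore have $m$ sheets, which proves (ii).

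Now fix $b$. The rays $\{(a,b)\mid a>0\}$ and $\{(a,b)\mid a<0\}$ have $2m$ pairwise disjoint lifts. As $a\to0$, a lift with a finite cluster point converges to it, because $\nabla J$ is a local diffeomorphism. Every other lift tends to $x=+\infty$ or to $x=-\infty$ with $y$ bounded.

By (d) and Rolle's theorem, $J_y(x,\cdot)-b$ has at most three zeros when $|x|$ is large. Hence at most three lifts escape to each side, and at least $2m-6$ converge. Each solution of $\nabla J=(0,b)$ is the limit of exactly two lifts. This proves (iii). □

## 3. Construction of the smooth model

The model will satisfy $g(-x,-y)=g(x,y)$, so we describe each modification only for $x\ge0$. We start from a function that decays at both ends and is degenerate along one line. We tilt this line slightly, and far from the origin we bend it back to the horizontal. Bending splits a double zero into two simple zeros and leaves behind a small term that does not decay. The tilt allows the terms left behind at the two ends to be parts of a single convex function of $y$. The simple zeros can then be moved until the two ends match.

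For a compact interval $I$, put
$$\|u\|_I=\max_{i+j\le2}\ \sup_{I\times\mathbb R}\ \langle y\rangle^{j-m}|\partial_x^i\partial_y^ju|.$$
We omit $I$ for functions of $y$ alone. Call $u$ *uniformly saddle on $I$* if $\|u\|_I<\infty$ and $\mathcal H(u)\le-c\langle y\rangle^{2m-2}$ on $I\times\mathbb R$. This property survives perturbations that are small in $\|\cdot\|_I$. The *top coefficient* of $u$ is $\lim_{|y|\to\infty}u/y^m$. We fix a smooth $\theta:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$.

Let $D=d/dx$ and $E(x)=e^{-x^2/2}$. The Hermite polynomials $\mathrm{He}_n=e^{-D^2/2}x^n$ have simple real zeros and satisfy
$$\mathrm{He}_n'=n\,\mathrm{He}_{n-1},\qquad(E\,\mathrm{He}_n)'=-E\,\mathrm{He}_{n+1}. \tag{3.1}$$

**Lemma 3.1.** *Let $P(w)=\sum_{n=2}^mc_nw^n$ be a real polynomial of degree $m$ with only real zeros and with $c_2=-1$. Put*
$$F(x,y)=E(x)\sum_{n=2}^mc_n\mathrm{He}_{n-2}(x)\,y^n.$$
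*Then $F(-x,-y)=F(x,y)$, and $\mathcal H(F)<0$ for $y\ne0$. On $y=0$ we have $\mathcal H(F)=0$ and $F_{yy}<0$. As a polynomial in $y$, $\mathcal H(F)$ has degree $2m-2$ and a negative leading coefficient for every $x$.*

*Proof.* The symmetry and the assertions on $y=0$ are immediate. Put
$$G(x,y)=\sum_nc_ny^n\mathrm{He}_n(x)=e^{-D^2/2}\big[P(xy)\big].$$
By (3.1), $F_{xx}=EG$, $\ yF_{xy}=-EG_x$ and $y^2F_{yy}=EG_{xx}$. Thus
$$y^2\mathcal H(F)=-E^2(G_x^2-GG_{xx}). \tag{3.2}$$
The leading coefficient in $y$ is $-c_m^2E^2\big((\mathrm{He}_m')^2-\mathrm{He}_m\mathrm{He}_m''\big)$, which is negative by (2.1).

By (2.1) and (3.2), it remains to show that $G(\cdot,y)$ has simple real zeros when $y\neq0$. This is a classical property of the backward heat flow (see [7]), and we recall the argument. By the Hermite–Poulain theorem [14], the operators $1\pm aD$ with $a$ real preserve the class of polynomials with only real zeros. Hence so does $e^{-sD^2}=\lim_{\nu\to\infty}(1-sD^2/\nu)^\nu$ for $s\ge0$.

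Suppose that $x_0$ is a zero of $G$ of multiplicity $j\ge2$, and put $\gamma=D^jG(x_0)\ne0$. For $0<\epsilon<1/2$, the polynomial $u=D^{j-2}e^{\epsilon D^2}G$ has only real zeros. At $x_0$ we have
$$u=\epsilon\gamma+O(\epsilon^2),\qquad u'=O(\epsilon),\qquad u''=\gamma+O(\epsilon).$$
Then $u'^2-uu''<0$ for small $\epsilon$, contrary to (2.1). □

We now fix the data of the construction. Choose disjoint compact intervals $I_1<\dots<I_{m/2}$ of positive length, placed symmetrically about $0$, with $1$ in the interior of $I_{m/2}$. Let $\Sigma$ be the complement of their interiors.

Let $k$ be an even polynomial of degree $m$, with leading coefficient $-1$ and with two simple zeros in the interior of each $I_j$. Replace the two largest zeros by a double zero at $1$, and multiply by a positive constant, to obtain a polynomial $p$ with
$$p(y)=-\eta^2+O(\eta^3),\qquad\eta=y-1. \tag{3.3}$$
Both $k$ and $p$ are at most $-c\langle y\rangle^m$ on $\Sigma$.

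Finally, choose a smooth even function $h$ with $h''=0$ on each $I_j$ and $h''>0$ elsewhere, such that
$$h=2\eta\ \text{ on }I_{m/2},\qquad h=y^m+\text{const}\ \text{ for large }|y|. \tag{3.4}$$
To do so, first choose the odd function $h'$ and then normalize by $h(1)=0$. This is where $m\ge4$ is needed: the intervals containing $-1$ and $1$ must be different.

**Lemma 3.2.** *Let $\sigma>0$ be sufficiently small, and write $t=x-1/\sigma$. On the strip $|x|\le1/\sigma+1$ there is a uniformly saddle function $g$, with $g(-x,-y)=g(x,y)$, such that:*

(i) *$g$ is a linear combination of $1,y,\dots,y^m,h(y)$ with coefficients smooth in $x$;*

(ii) *$g=\sigma h+e^{-t}(p+\sigma p')$ near $t=1$;*

(iii) *the top coefficient of $g$ has exactly $m-2$ zeros, all simple, and is negative at $t=1$.*

*Proof. Step 1: tilting.* Apply Lemma 3.1 to $P(w)=p(1+w)$. Put $L=\sigma^{-1/2}$ and $z=y-\sigma x$, and begin with
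$$g=L^2e^{L^2/2}F(x/L,z/L),\qquad|x|\le1/\sigma.$$
An invertible linear change of variables multiplies $\mathcal H$ by a positive constant. So $\mathcal H(g)<0$ off the segment
$$S=\{y=\sigma x,\ |x|\le1/\sigma\},$$
whose right endpoint is $t=0$, $y=1$. Since $x/L=L+t/L$,
$$g=e^{-t}\sum_{n=2}^mc_nb_n(t)z^n,\qquad b_n(t)=e^{-\sigma t^2/2}L^{2-n}\mathrm{He}_{n-2}(L+t/L).$$
Here $b_n=1+O(\sigma)$ in $C^2[-1,0]$. On $-1\le t\le0$, replace $b_n$ by $1+\theta(-t)(b_n-1)$.

Compute $\mathcal H(g)$ on this interval in the coordinates $(t,z)$. It is a polynomial in $z$ of degree at most $2m-2$, divisible by $z^2$. Its coefficients differ by $O(\sigma)$ from those of $-e^{-2t}(P'^2-PP'')$. By (2.1) and (3.3),
$$P'^2-PP''\ge cz^2\langle z\rangle^{2m-4}.$$
Consequently, for small $\sigma$, the modified $g$ has the following properties on $|x|\le1/\sigma$. Outside any given neighborhood of $S$ we have $\mathcal H(g)\le-c\langle y\rangle^{2m-2}$. On $S$ we have $\mathcal H(g)=0$ and $g_{yy}<0$. Near $t=0$,
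$$g=e^{-t}p(y-\sigma t). \tag{3.5}$$

*Step 2: bending.* Put $k_0=p+\sigma p'$, and for $0\le t\le1$ define
$$g=e^{-t}k_0+\sigma\big[\theta(t)h-(1-\theta(t))p'\big]. \tag{3.6}$$
At $t=0$, both (3.5) and (3.6) give $g=p$ and $g_t=-k_0$. The junction is therefore $C^1$.

We claim that (3.6) is uniformly saddle on $0\le t\le1$. Write it as $e^{-t}k_0+2\sigma\eta+\sigma Q$, where
$$Q=\theta\,(h-2\eta)-(1-\theta)(p'+2\eta).$$
By (3.3) and (3.4), near $\eta=0$ we have
$$Q_{tt}=O(\eta^2),\qquad Q_{ty}=O(|\eta|),\qquad Q_{yy}=O(1).$$
With $d=|\eta|+\sigma$, we also have
$$k_0=-\eta^2-2\sigma\eta+O(d^3),\qquad k_0'=-2(\eta+\sigma)+O(d^2),\qquad k_0''=-2+O(d).$$
The term $2\sigma\eta$ does not affect the Hessian. Therefore
$$\mathcal H(g)=-2e^{-2t}\big[(\eta+\sigma)^2+\sigma^2\big]+O(d^3),$$
with an implied constant independent of $\sigma$. Hence there is an $\eta_0>0$ such that $\mathcal H(g)<0$ whenever $|\eta|\le\eta_0$ and $0<\sigma\le\eta_0$.

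For $|\eta|\ge\eta_0$, (2.1) gives $\mathcal H(e^{-t}p)\le-c\langle y\rangle^{2m-2}$ with $c$ independent of $\sigma$, while $g-e^{-t}p$ has norm $O(\sigma)$. The claim follows for small $\sigma$.

On $|x|\le1/\sigma-1$, the top coefficient is a positive multiple of $c_mE(x/L)\mathrm{He}_{m-2}(x/L)$. For small $\sigma$ this interval contains all $m-2$ of its zeros. On $|t|\le1$, the top coefficient is $c_me^{-t}+O(\sigma)<0$. We now fix $\sigma$.

*Step 3: removing the degeneracy.* Let $\psi(x)$ be smooth and even, equal to $x^2$ for $|x|\le1/\sigma$ and to $0$ for $|x|\ge1/\sigma+1/2$. Adding $\tau\psi$ to $g$ changes $\mathcal H(g)$ by exactly $\tau\psi''g_{yy}$. In the strip $|x|\le1/\sigma$, this change is negative in a fixed neighborhood of $S$. Elsewhere, for small $\tau>0$, it is absorbed by the bounds already proved. Thus $g$ becomes uniformly saddle on both sides of the junction, up to and including $t=0$.

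*Step 4: smoothing the junction.* Near $t=0$, $g$ is a polynomial in $y$ of degree $m$ whose coefficients are $C^1$ and piecewise smooth. Mollify in $t$ at scale $\delta$. Then $g_{tt}$ is replaced by an average of its nearby values, while $g_{ty}/\langle y\rangle^{m-1}$ and $g_{yy}/\langle y\rangle^{m-2}$ vary by only $O(\delta)$ over the averaging interval. Since $\mathcal H$ is affine in $g_{tt}$, the new determinant is an average of old determinants plus $O(\delta)\langle y\rangle^{2m-2}$.

Patch the mollified function to $g$ with a fixed cutoff equal to $1$ near $t=0$. Where the cutoff varies, the change tends to zero in norm as $\delta\to0$. For small $\delta$ the result is uniformly saddle and satisfies (i)–(iii). □

**Lemma 3.3.** *Given $\sigma>0$, there are even functions $H(y)$, with $H/\langle y\rangle^m\in\mathcal A$ and $\|H-\sigma h\|$ arbitrarily small, such that $kH''\le0$ and $H'$ takes each value at most three times, counted with multiplicity.*

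*Proof.* Let $K$ be an even polynomial with $K''=-k$. Let $\zeta$ be an even compactly supported cutoff, equal to $1$ near the convex hull of the intervals $I_j$. Put $H_1=\sigma h+\tau\zeta K$ with $\tau>0$ small.

Near that convex hull, $H_1''=\sigma h''-\tau k$, and $h''>0$ only where $k<0$. Farther out, $\sigma h''$ dominates. Thus $H_1''/\langle y\rangle^{m-2}$ is a smooth function on $\mathbb P$, positive at $\infty$, with the sign of $-k$ and the same simple zeros.

Approximate $H_1/\langle y\rangle^m$ in $C^3(\mathbb P)$ by a trigonometric polynomial $H/\langle y\rangle^m$, subject to $H''=0$ at the zeros of $k$. This is possible because a dense subspace meets every closed subspace of finite codimension in a dense subset. Passing to the even part preserves these conditions. For a close enough approximation, $H''$ again has the sign of $-k$ and the same simple zeros.

Hence $H'$ increases except between the two zeros of $k$ in each $I_j$. Its values on $I_j$ are close to the constant $\sigma h'|_{I_j}$, and these constants increase strictly with $j$. The decreasing parts of $H'$ therefore have pairwise disjoint ranges, which gives the last assertion. □

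*Proof of Lemma 2.3.* Take $g$ from Lemma 3.2, with $\sigma<1/(2m)$ small. The polynomial $k_0=p+\sigma p'$ vanishes at $1$, at $1-2\sigma+O(\sigma^2)$, and near each simple zero of $p$. So it has two simple zeros in the interior of each $I_j$. We continue $g$ to $t\ge1$ in three stages.

First we move the zeros. Interpolate linearly between the ordered zeros of $k_0$ and $k$, and between their leading coefficients. This gives a smooth path $k_\lambda$, $0\le\lambda\le1$, with $k_1=k$. Uniformly in $\lambda$,
$$k_\lambda'^2-k_\lambda k_\lambda''\ge c\langle y\rangle^{2m-2}\ \text{ on }\mathbb R,\qquad k_\lambda\le-c\langle y\rangle^m\ \text{ on }\Sigma. \tag{3.7}$$
Let $\lambda(t)$ rise from $0$ to $1$ on a long interval $[1,t_1]$. We take it constant near the endpoints, with $|\lambda'|,|\lambda''|\le\epsilon$. Put $g=\sigma h+u$, where $u=e^{-t}k_{\lambda(t)}$. Then
$$e^tu_{tt}=k_\lambda+O(\epsilon\langle y\rangle^m),\qquad e^tu_{ty}=-k_\lambda'+O(\epsilon\langle y\rangle^{m-1}),\qquad e^tu_{yy}=k_\lambda'',$$
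with constants independent of $t_1$. For small $\epsilon$, (3.7) shows that $u$ is uniformly saddle and that $u_{tt}<0$ on $\Sigma$. Since $h''\ge0$ is supported in $\Sigma$,
$$\mathcal H(g)=\mathcal H(u)+\sigma h''u_{tt}\le\mathcal H(u).$$
Moreover, the top coefficient of $g$ has positive derivative.

Next we make the term independent of $x$ rational. With $t_1$ now fixed, put
$$g=\sigma h+\theta(t-t_1)(H-\sigma h)+e^{-t}k,\qquad t_1\le t\le t_1+1,$$
where $H$ comes from Lemma 3.3. By (2.2), $\sigma h+e^{-t}k$ is uniformly saddle on this interval. If $\|H-\sigma h\|$ is small enough, then so is $g$. Its top coefficient then still has positive derivative, and the top coefficient of $H$ is positive.

Finally we make the decay rational. Let $v_*(x)=(1+x^2)/(2mx)$. For $x\ge1/\sigma$ we have $v_*>1$ and $0<v_*'<1/(2m)$. Because $\int^\infty dx/v_*=\infty$, there is a smooth nondecreasing function $\vartheta$ with
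$$\vartheta=0\ \text{ for }t\le t_1+2,\qquad\vartheta=1\ \text{ for large }x,\qquad\vartheta'v_*\le\frac1{2m}.$$
Then $v=1+\vartheta(v_*-1)$ satisfies $0\le v'\le1/m$. Let $\rho$ be the solution of $\rho'=-\rho/v$ that equals $e^{-t}$ for $t\le t_1+2$, and put
$$g=H(y)+\rho(x)k(y),\qquad t\ge t_1+1.$$
For large $x$ we have $\rho=\kappa(1+x^2)^{-m}$ with a constant $\kappa>0$.

Extend $g$ by the symmetry $g(-x,-y)=g(x,y)$. Since $H$ and $k$ are even,
$$g=H(y)+\frac{\kappa\,k(y)}{(1+x^2)^m}$$
for large $|x|$ of either sign. Each piece of $V=g/\langle y\rangle^m$ is smooth across $y=\infty$, so $V\in C^\infty(\mathbb T)$ and (a) holds.

The function $g$ is uniformly saddle on every compact interval. For large $|x|$, (2.2) applies with $\rho'^2\ge c\langle x\rangle^{-4m-2}$. This gives (b).

The top coefficient $B$ is even and has $m-2$ simple zeros in $|x|\le1/\sigma+1$. For $t\ge1$ it increases, with positive derivative, from a negative value to a positive limit. It therefore has one more simple zero on each side, which gives (c). Property (d) is part of Lemma 3.3. □

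## 4. Some consequences for well-posedness

Theorem 2.1 answers the question of Section 1 for every signature.

**Corollary 4.1.** *Let $r,s\ge0$ and $n=r+s\ge1$. Problem (1.1) is well-posed for every nondegenerate rational functional on $\mathbb R^n$ with Hessian of signature $(r,s)$ if and only if $rs=0$. If $rs\ne0$, then for every $\ell$ there is such a functional for which each $J_b$ has at least $\ell$ critical points.*

*Proof.* Suppose $rs\ne0$. Take the function of Theorem 2.1 with $m\ge\ell+3$, and add a quadratic form of signature $(r-1,s-1)$ in the remaining variables.

The definite case follows from [2], and also directly. We may assume that $J$ is strictly convex. On any line, the derivative of $J_b$ is a strictly increasing rational function without real poles. It cannot have a finite limit at one end, since it would then have the same limit at the other. Hence $J_b\to+\infty$ along every ray. Its sublevel sets are closed, convex and contain no ray, so they are compact. Thus $J_b$ has exactly one critical point, and $\nabla J$ is a bijective local diffeomorphism. □

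In particular, properness cannot be deleted from [4, Theorem 3.1], even when the leaves are planes and all the data are rational. To see this, foliate $\mathbb R^2\times\mathbb R$ by horizontal planes and use $\nabla J$ on each leaf. Conditions (i)–(iii) of that theorem hold and a critical point exists for all data, yet uniqueness fails.

**Corollary 4.2.** *For every even $m\ge4$, there is a rational functional on $\mathbb R^2$ whose graph has negative Gaussian curvature everywhere and total curvature $-2\pi m$.*

*Proof.* The curvature has the sign of $\mathcal H(J)$. By Theorem 2.1(ii), the Gauss map covers almost every point of an open hemisphere exactly $m$ times. □

**Remark 4.3.** The line over which properness fails cannot be replaced by a finite set. Suppose that a local diffeomorphism of $\mathbb R^2$ is proper over the complement of a finite set. It is then a covering of some finite degree $d$ between punctured spheres. This extends to a branched covering of spheres whose only possible ramification point is the point at infinity. The Riemann–Hurwitz formula gives $2d-2\le d-1$, so $d=1$.

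**Remark 4.4.** The approximation steps give no explicit value for $N$ in Theorem 2.1. The gradients constructed here are all surjective, and we have not determined whether a nondegenerate rational functional on the plane can have no critical point at all.
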